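# A Short Proof of Equilibrium Existence in an Electricity Market with Fuel Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ryan, Downward, Philpott and Zakeri model an electricity market as a game among a fuel dispatcher, an independent system operator (ISO), and Cournot generators that treat fuel prices and nodal price premia as fixed. Their existence proof combines Rosen's theorem with artificial bounds on prices. We obtain the same theorem by minimizing one convex quadratic function of the prices and reading off the generation quantities. The argument needs no fixed-point theorem, Lagrange multiplier theorem, duality theorem or price bound. It applies to any network with linear demands, at least one load, and finite nonnegative capacities. Under the same assumptions, the equilibrium generation and the prices at load nodes are unique. A three-node example shows that a price bound used in the original proof can fail.

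**Index Terms**—Game theory, market models, Cournot equilibrium, quadratic programming.

## I. INTRODUCTION

Wholesale electricity prices reflect bottlenecks in two networks, one carrying fuel to the plants and the other carrying power to the loads. They also reflect the market power of the generators that sit between the two. A model of these effects can be used to compare investments only if it is known to have an equilibrium.

Ryan et al. [1] joined a fuel transportation network to the market model of Yao et al. [2], in which boundedly rational generators regard the price differences between nodes as given. The main theorem of [1] states that the resulting game has a Nash equilibrium. Its proof invokes Rosen's theorem [3], which requires compact strategy sets. Because prices are unbounded, four lemmas and an auxiliary theorem are devoted to imposing bounds and arguing that they do not bind. We know of no other published proof for this game.

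Related markets have long been analyzed by optimization. Takayama and Judge [4] expressed competitive spatial equilibrium as a quadratic program, and Takayama and Woodland [5] showed that it can be posed in either quantities or prices. Hashimoto [6] treated Cournot producers by subtracting a quadratic term from welfare, and Hobbs [7] developed complementarity and quadratic programming models of Cournot power markets. More recently, Cai et al. [8] and Como et al. [9] found potential functions for Cournot games with a network operator. In those two papers the generators take the operator's flows as given, rather than its price premia, and there is no fuel dispatcher. Adapting this line of work to [1] in the usual way takes three stages: maximize a modified welfare function over quantities, produce prices by a multiplier theorem, and use duality to show that these prices are optimal for the dispatcher and the ISO.

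The goal of this paper is a proof that also dispenses with the last two stages. In the game of [1], the dispatcher and the ISO choose prices, so we minimize directly over their strategy sets. Our program is the price-space counterpart, in the sense of [5], of a program of Hashimoto's type, and the underlying device is due to those authors. The contribution here is the observation that, for this game, every player's best response can be read directly from a minimizer. Apart from calculus, we use only the fact that an affine image of a polyhedron is a polyhedron.

Section II restates the game. Section III gives the price program and the existence and uniqueness theorems, which are proved in the appendices. Section IV examines the price bound of [1], and Section V closes the paper.

## II. MODEL AND NOTATION

Let $N$ be the set of electricity nodes, $F$ the set of fuel nodes, and $A$ the set of fuel arcs $gj$ with $g\in F$ and $j\in N$. All sets are finite, and $e$ is a vector of ones. Table I lists the data, in the notation of [1].

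**TABLE I. MODEL PARAMETERS**

| Parameter | Description |
|---|---|
| $a_j,\ b_j$ | Intercept and slope of inverse demand at node $j$ |
| $D$ | Power transfer distribution factors |
| $c$ | Unit costs on the fuel arcs |
| $K,\ V$ | Transmission and generation capacities |
| $Z,\ U$ | Fuel supplies and fuel arc capacities |

We assume throughout that $K,V,Z,U$ are finite and nonnegative. A node with a load has $-\infty<b_j<0$, and a node without one has $a_j=0$ and $b_j=-\infty$. At least one node has a load, as is needed for the generators' problems to be well posed. Put $s_j=-1/b_j$, with $s_j=0$ where there is no load. Demand at price $p_j$ is then $q_j=s_j(a_j-p_j)$. Define

$$\sigma=\sum_{j\in N}s_j>0,\qquad S(p)=\tfrac12\sum_{j\in N}s_j(a_j-p_j)^2 ,$$

so that $S(p)$ is the consumers' surplus.

Given the generation vector $y$, the fuel dispatcher chooses delivered fuel prices $\pi$, together with scarcity prices $\omega$ for the supplies and $\rho$ for the arcs:

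$$\begin{aligned}\text{FDD}\qquad \max_{\omega,\rho\ge0,\ \pi}\quad & G_y=y^T\pi-Z^T\omega-U^T\rho\\ \text{s.t.}\quad &\pi_j-\omega_g-\rho_{gj}\le c_{gj},\qquad \forall gj\in A.\end{aligned}$$

The ISO chooses a reference price $\eta$ and congestion prices $\lambda^+,\lambda^-$. These determine the premia $\phi=D^T(\lambda^+-\lambda^-)$ and the nodal prices $p=\eta e+\phi$. Its problem is

$$\text{ISOD}\qquad \min_{\lambda^+,\lambda^-\ge0,\ \eta}\quad H_y=y^Tp+K^T(\lambda^++\lambda^-)+S(p).$$

In [1], this problem also carries the variables $q$, tied to $p$ by $p_j=a_j+b_jq_j$, and its last term is written $-\frac12\sum_jb_jq_j^2$. Eliminating $q$ gives the form above.

Generator $i$ takes $\phi$, $\pi$ and the other outputs as given. It chooses its output $t$, anticipating the reference price $\theta$ that will clear the market:

$$\begin{aligned}\text{GiP-B}\qquad \max_{0\le t\le V_i,\ \theta}\quad &(\theta+\phi_i-\pi_i)\,t\\ \text{s.t.}\quad & t+\sum_{j\ne i}y_j=\sum_{j\in N}s_j(a_j-\theta-\phi_j).\end{aligned}$$

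A *Nash equilibrium* consists of a vector $y$ and optimal solutions of FDD and ISOD at that $y$, such that $(t,\theta)=(y_i,\eta)$ solves GiP-B for every $i\in N$.

## III. EXISTENCE AND COMPUTATION OF EQUILIBRIA

Introduce a scarcity price $\mu_i\ge0$ for each generation capacity, and collect all the prices in

$$z=(\omega,\rho,\pi;\ \eta,\lambda^+,\lambda^-;\ \mu).$$

Let $P$ be the product of the feasible set of FDD, the feasible set of ISOD and the orthant $\{\mu\ge0\}$. This polyhedron does not depend on $y$. The total capacity rent and the vector of generator markups are the linear functions

$$R(z)=Z^T\omega+U^T\rho+K^T(\lambda^++\lambda^-)+V^T\mu,\qquad m(z)=p-\pi-\mu .$$

A Cournot generator facing aggregate demand with price sensitivity $\sigma$ produces $\sigma$ times its markup. This suggests the *price program*

$$\text{PP}\qquad \min_{z\in P}\quad Q(z)=R(z)+S(p)+\frac{\sigma}{2}\,\|m(z)\|^2 .$$

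**Theorem 1:** Under the assumptions of Section II, PP has an optimal solution. Any optimal solution $z^*$, together with the outputs $y=\sigma\,m(z^*)$, gives a Nash equilibrium of the game formed by FDD, ISOD and $\{\text{GiP-B},\ i\in N\}$.

*Proof:* Given in Appendix A.

This contains Theorem 1 of [1]. It also permits zero transmission capacities, which appear in the examples of [1] but are excluded by the existence proof there. An equilibrium can therefore be computed by solving one convex quadratic program. The next result, which is not needed for existence, shows that the generation and consumption so obtained do not depend on the solution selected.

**Theorem 2:** Under the assumptions of Section II, all Nash equilibria have the same generation vector $y$, the same prices at the nodes with a load, and hence the same consumption $q$.

*Proof:* Given in Appendix B.

## IV. AN EXAMPLE WITH HIGH NODAL PRICES

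The proof of Lemma 6 in [1] treats $\max_i a_i$ as a ceiling on nodal prices. From this, the proof of Theorem 7 there derives the equilibrium estimate

$$\pi_j\le\max_{gk\in A}c_{gk}+\max_{i\in N}a_i. \tag{1}$$

Loop flows can violate both bounds.

**Example 1.** Three nodes are joined by lines 12, 13 and 23 of equal reactance, with $K=(1,100,100)$. Node 3 is the reference, so the rows of $D$ are $\frac13(1,-1,0)$, $\frac13(2,1,0)$ and $\frac13(1,2,0)$. The only load is at node 3, with $a_3=30$ and $b_3=-1$, so $\sigma=1$. Let $V=(100,100,0)$. One fuel node $g$ with $Z_g=100$ supplies nodes 1 and 2 at zero cost, with $U_{g1}=100$ and $U_{g2}=3$.

At $y=(6,3,0)$ we have $Dy=(1,5,4)$ and

$$H_y=9\eta+\tfrac12(30-\eta)^2+(K+Dy)^T\lambda^++(K-Dy)^T\lambda^- .$$

The solutions of ISOD have $\eta=21$ and all congestion prices zero, except that $\lambda^-_{12}=\lambda\ge0$ is arbitrary. Thus $p=(21-\lambda/3,\ 21+\lambda/3,\ 21)$, and the market clears.

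The constraints of FDD give $G_y\le-91\omega_g-94\rho_{g1}\le0$. Its solutions have $\omega_g=\rho_{g1}=\pi_1=0$, with $\pi_2=\rho_{g2}\ge0$ and $\pi_3$ arbitrary.

Generator 3 has no choice to make. Generators 1 and 2 are strictly within their limits, so they are optimal exactly when $p_i-\pi_i=y_i$. This gives $\lambda=45$, $p_2=36$ and $\pi_2=33$.

We have found an equilibrium, and by Theorem 2 every equilibrium has this $y$ and therefore these values of $p_2$ and $\pi_2$. Both exceed 30, which is the right-hand side of (1). Output at node 2 commands a high price because it relieves line 12. Scaling $a,K,V,Z,U$ by a common factor makes the excess as large as desired. The example affects only the proof in [1], since the existence statement holds by Theorem 1.

## V. CONCLUSION

With linear demands and boundedly rational generators, an equilibrium of the fuel and electricity game can be found by minimizing the sum of capacity rents, consumers' surplus and a multiple of the squared markups. The existence proof needs no estimate of how high prices can rise. It does rely on every generator perceiving the same demand sensitivity $\sigma$ regardless of congestion, and it makes no claim about the fully rational game of [1].

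## APPENDIX A: EXISTENCE OF EQUILIBRIA

We use one standard fact: the image of a polyhedron under an affine map is a polyhedron, and hence is closed [10, Theorem 19.3]. The following lemma is an elementary case of the Frank–Wolfe theorem [11], and we prove it directly.

**Lemma 3:** $Q$ attains its minimum on $P$.

*Proof:* The set $P$ is nonempty, since we may take $\pi$ sufficiently negative and all other variables zero. Write $Q=R+\|w\|^2$, where $w(z)$ is the affine vector with entries $\sqrt{s_j/2}\,(a_j-p_j)$ and $\sqrt{\sigma/2}\,m_j$ for $j\in N$. The image of $P$ under $z\mapsto(R(z),w(z))$ is closed, and its first coordinate is nonnegative. On this image, the continuous function $(r,w)\mapsto r+\|w\|^2$ therefore has compact sublevel sets and attains its minimum. Any preimage in $P$ of the minimizing point minimizes $Q$. ∎

*Proof of Theorem 1:* Let $z^*$ minimize $Q$ on $P$, and set $y=\sigma m(z^*)$.

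*The dispatcher and the ISO.* Linearize the last term of $Q$ at $z^*$ and drop the constant, obtaining

$$L(z)=R(z)+S(p)+y^Tm(z)=H_y-G_y+(V-y)^T\mu .$$

The function $L$ is convex and $\nabla L(z^*)=\nabla Q(z^*)$. Since $z^*$ minimizes $Q$ on the convex set $P$,

$$L(z)-L(z^*)\ \ge\ \nabla Q(z^*)^T(z-z^*)\ \ge\ 0,\qquad\forall z\in P .$$

The terms $H_y$, $-G_y$ and $(V-y)^T\mu$ depend on separate factors of the product $P$, so $z^*$ minimizes each of them. In particular, it solves ISOD and FDD at $y$.

*The generators.* The same three minimizations give three further facts.

- Lowering $\pi_i$ preserves feasibility in FDD and cannot increase $G_y$, so $y_i\ge0$.
- Since $\mu^*$ minimizes $(V-y)^T\mu$ over $\mu\ge0$, we have $y_i\le V_i$ and $\mu_i^*V_i=\mu_i^*y_i$.
- Since $\eta$ is free in ISOD, $\partial H_y/\partial\eta=0$. That is, $\sum_jy_j=\sum_js_j(a_j-p_j^*)$.

Hence $(y_i,\eta^*)$ is feasible for GiP-B, and every feasible pair $(t,\theta)$ satisfies $\theta=\eta^*-(t-y_i)/\sigma$. By the definition of $y$, we have $p_i^*-\pi_i^*=\mu_i^*+y_i/\sigma$. The profit from $(t,\theta)$ is therefore

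$$\Big(p_i^*-\pi_i^*-\frac{t-y_i}{\sigma}\Big)t=\mu_i^*t+\frac{y_i^2-(t-y_i)^2}{\sigma}\ \le\ \mu_i^*y_i+\frac{y_i^2}{\sigma},$$

where we used $\mu_i^*t\le\mu_i^*V_i=\mu_i^*y_i$. Equality holds at $t=y_i$, so $(y_i,\eta^*)$ solves GiP-B. ∎

## APPENDIX B: UNIQUENESS OF GENERATION AND CONSUMPTION

*Proof of Theorem 2:* We use the usual monotonicity argument, as in [3]. Take two equilibria, with outputs $y,y'$ and margins $d=p-\pi$ and $d'=p'-\pi'$.

The difference $H_y-G_y$ equals $y^T(p-\pi)$ plus terms that do not involve $y$. The prices of each equilibrium minimize this difference at that equilibrium's outputs. Comparing each set of prices with the other and adding the two inequalities gives

$$(y-y')^T(d-d')\le0. \tag{2}$$

In the first equilibrium, the profit $(d_i-(t-y_i)/\sigma)\,t$ is maximized over $[0,V_i]$ at $t=y_i$. Hence $(d_i-y_i/\sigma)(y_i'-y_i)\le0$. Likewise, $(d_i'-y_i'/\sigma)(y_i-y_i')\le0$. Summing these inequalities over $i$ and applying (2) yields

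$$\|y-y'\|^2/\sigma\le(y-y')^T(d-d')\le0,$$

so $y=y'$.

The two ISO decisions now solve the same problem ISOD. If $p_j\ne p_j'$ at a node with $s_j>0$, their midpoint would be feasible and strictly better, by the form of $S$. The prices therefore agree at every node with a load, and so does $q_j=s_j(a_j-p_j)$ at every node. ∎
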